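\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\M}{\mathcal M}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Affine-Invariant Smooth Tests of Fit\\ Attain Their Gaussian Limit in Dimension $o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power and the diagnostic meaning of smooth goodness-of-fit tests for elliptical distributions are derived from a limit experiment in which the components are independent normal variables. In dimension $m$, a test of order $K$ has about $m^K/K!$ components and $m^2/2$ nuisance parameters. We prove that, for the multivariate normal null, this experiment still gives the exact performance attainable by affine-invariant tests as soon as $m/n\to0$. Every rotation-invariant power function of the limit experiment is matched, uniformly over a nonparametric neighbourhood of the null, by an affine-invariant test using $(1+o(1))n$ observations. On logarithmically shrinking neighbourhoods no test does better, even if location and scatter are known. The condition $m/n\to0$ is necessary. This yields the exact minimax power for diagnosing each term of the $\mathcal Q=\mathcal{UIR}$ decomposition. For the Laplace, logistic and power exponential nulls, $O(n+m)$ observations suffice.
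\end{abstract}

\section{Introduction}\label{s:intro}

An elliptically contoured (EC) model in $\R^m$ consists of all affine images of one spherical density $f$. The multivariate normal (MVN) is the main example. Ducharme and Lafaye de Micheaux \cite{DL} extended Neyman's smooth test \cite{Ney} to such models, going beyond the fourth-order test of normality in \cite{MK}. They standardize the data and average the $f$-orthonormal polynomials of degree at most $K$. A quadratic form in these averages gives an affine-invariant goodness-of-fit (GoF) statistic $\mathcal Q$. It splits into terms $\mathcal U$, $\mathcal I$ and $\mathcal R$, which provide diagnostic (Dx) information on the direction, on its dependence on the radius, and on the radius.

The justification is asymptotic, with $m$ fixed. Near the MVN, the vector of averages behaves like
\begin{equation}\label{e:limit}
\theta+G/\sqrt n ,
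\end{equation}
where $\theta$ collects the population components and $G$ is standard normal. Everything that a user wants to know is read from (\ref{e:limit}): which departures can be detected, how power is shared between them, and whether one component can be judged while others are nonzero. On the last point, see \cite{Hen,Klar}.

How large must $n$ be for these answers to be right? The vector $\theta$ has order $m^K$ coordinates, and $m(m+3)/2$ parameters have been estimated. Already the trivariate example in \cite{DL} has 46 components and 88 observations. For exponential families with $p$ parameters, the usual approximations are proved under $p^{3/2}/n\to0$ or $p^2/n\to0$ \cite{Por}. The averages really are far from (\ref{e:limit}) in high dimension. For instance, a single observation contributes about $m^{K/2}/n$ to the $K$th sample moment in its own direction. Moreover, the null distribution cannot be estimated consistently in total variation unless $n\gg m^2$.

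We show that the answer is nevertheless $n\gg m$, for every $K$, provided that the tests are built in a different way. For the MVN:
\begin{itemize}
\item every rotation-invariant test in (\ref{e:limit}), however irregular, has an affine-invariant counterpart with asymptotically the same power function and sample size (Theorem \ref{t:main});
\item no test improves on (\ref{e:limit}), even with known parameters (Theorem \ref{t:conv});
\item the first statement fails unless $m/n\to0$, already for a test of kurtosis (Theorem \ref{t:nec}).
\end{itemize}
The neighbourhoods involved are far larger than the contiguous ones. Thus minimax problems about the components, with arbitrary invariant null and alternative sets, reduce to Gaussian problems, exact constants included.

For fixed $m$ and contiguous alternatives, such statements belong to Le Cam's theory \cite[Chap.~15]{vdV}. Nussbaum's equivalence theorem \cite{Nus} covers all decision problems, but concerns smooth univariate densities. We compare only power functions, as in Torgersen's deficiency for testing problems \cite{Tor}, and this lets both the number of components and the number of nuisance parameters exceed $n$. In high dimension, \cite{BL} tests normality under a smaller invariance group, and \cite{ZF} tests for dependence between radius and direction. These works study particular statistics. Kunisky \cite{Kun} proves that a measure of the success of low-degree statistics is largely independent of the noise law. We know of no earlier result that covers all tests when the scatter is unknown and $m=o(n)$.

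Several of our tools are borrowed. The link between symmetric statistics and Gaussian chaos is from \cite{DM}, and its dimension-free form is the invariance principle of \cite{MOO}. Unbiased estimation of polynomials that approximate an inverse covariance is used in \cite{KV}. Bias reduction for smooth functionals of a large covariance is developed in \cite{Kol}. Complex noise as a device for removing bias goes back at least to \cite{Ste}. The new step is Lemma \ref{l:comp}, which controls the effect of standardization on an arbitrary power function.

Section \ref{s:par} fixes the framework. Section \ref{s:test} builds the test and states the main theorems. Section \ref{s:uir} derives minimax and Dx consequences, and Section \ref{s:ec} treats other EC distributions. Section \ref{s:conc} lists what remains open. The proofs are in the Appendix.

\section{The Smooth Test Paradigm and Its Gaussian Limit}\label{s:par}

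Let $f$ be a spherical density on $\R^m$ with covariance $\Id$ and moments of all orders. Write $\varphi$ for the standard normal density and $\|\cdot\|_{q,f}$ for the norm of $L^q(f)$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and let $\Pi_k$ be the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k\subset L^2(f)$. Fix $K\ge3$ and put
\[
H=\Pi_3\oplus\cdots\oplus\Pi_K .
\]
This is a Euclidean space on which the orthogonal group $\mathcal O(m)$ acts by isometries. We call the elements of $\mathcal O(m)$ rotations. Throughout, $|\cdot|$ is a Euclidean norm and $\|\cdot\|$ an operator norm. In \cite{DL}, $\Pi_k$ is given an orthonormal basis $\pi_{k,j,\ell}$, each element being a polynomial of degree $j$ in $|y|^2$ times a harmonic polynomial of degree $k-2j$.

Let $X\sim P$ have mean $\mu$, nonsingular covariance $\Sigma$ and moments of order $4K$. Put $Y=\Sigma^{-1/2}(X-\mu)$. The population components $\theta_k(P)\in\Pi_k$ are defined by
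\[
\ip{\theta_k(P)}{u}=\E u(Y),\qquad u\in\Pi_k .
\]
Note that $\theta_1=\theta_2=0$. Set $\theta(P)=(\theta_3(P),\dots,\theta_K(P))\in H$. An affine transformation of $X$ changes $\theta(P)$ by a rotation.

We work on the affine-invariant class $\M(\rho)$ of all such $P$ with $\sum_{k=3}^{4K}|\theta_k(P)|^2\le\rho^2$. Equivalently,
\begin{equation}\label{e:class}
\Big|\E u(Y)-\int uf\Big|\le\rho\,\|u\|_{2,f},\qquad u\in\mathcal P_{4K}.
\end{equation}
This restricts only finitely many moments. It holds whenever the $\chi^2$ divergence of the law of $Y$ from $f$ is at most $\rho^2$, but it does not require a density.

A \emph{test} is a measurable function with values in $[0,1]$. A test $T$ on $H$ has, in experiment (\ref{e:limit}), the power function
\[
\beta_{T,n}(\theta)=\E\,T(\theta+G/\sqrt n),
\]
where $n$ need not be an integer. We call $T$, or a subset of $H$, \emph{invariant} if rotations leave it unchanged. Only invariant questions about $\theta(P)$ have a meaning that is independent of the coordinates.

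\section{The Test Statistic}\label{s:test}

\subsection{Construction}\label{s:constr}

Take $f=\varphi$. Define symmetric tensors $h_k(y)$ by
\[
e^{\ip ty-|t|^2/2}=1+\sum_{k\ge1}\ip{h_k(y)}{t^{\otimes k}}/\sqrt{k!}.
\]
The map $u\mapsto\ip u{h_k(\cdot)}$ identifies the symmetric $k$-tensors isometrically with $\Pi_k$, and then $\theta_k(P)=\E h_k(Y)$. A matrix $A$ acts on $H$ by $A\cdot x=(A^{\otimes k}x_k)_k$. Let $S$ be the space of symmetric $m\times m$ matrices, with $|V|^2=\frac12\operatorname{tr}V^2$.

For any law with $K$ moments, put $\Delta=\Sigma-\Id$ and $x_k=\E h_k(X)$. Then $\mu=x_1$ and $\Delta=\sqrt2\,x_2-x_1x_1^T$. Define $q=(q_3,\dots,q_K)\in H$ by the following identity of formal series, up to degree $K$:
\begin{equation}\label{e:quasi}
1+\sum_{k\ge3}\frac{\ip{q_k}{t^{\otimes k}}}{\sqrt{k!}}
=\E e^{\ip t{X-\mu}-t^T\Sigma t/2}
=\Big(1+\sum_{k\ge1}\frac{\ip{x_k}{t^{\otimes k}}}{\sqrt{k!}}\Big)e^{-\ip t{x_1}-t^T\Delta t/2}.
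\end{equation}
By the middle expression, $X\mapsto AX+a$ changes $q$ into $A\cdot q$. Hence
\[
\theta(P)=(\Id+\Delta)^{-1/2}\cdot q .
\]
By the last expression, $(\Delta,q)=\Xi(\E h(X))$, where $h=(h_1,\dots,h_K)$ and $\Xi$ is a polynomial map of degree at most $K$.

For a polynomial $F$ of degree at most $M$ on a vector space, let $U_M[F]$ be the unique symmetric function of $M$ arguments that is affine in each argument and equals $F$ on the diagonal. Applied to i.i.d.\ vectors, it is the $U$-statistic that estimates $F$ at their mean without bias.

Now let $T$ be an invariant test and $\beta=\beta_{T,n}$, which is an entire function. The construction depends on integers $N_0$, $b\ge K$ and $D<M$, and uses $N_0+Mb$ observations.
\begin{enumerate}
\item Compute the sample covariance $\hat\Sigma_0$ of the first $N_0$ observations, and multiply the others by $\hat\Sigma_0^{-1/2}$. If $\hat\Sigma_0$ is singular, accept.
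\item Split the transformed observations into $M$ blocks of size $b$. From a block $X_1,\dots,X_b$ compute $\xi=U_b[\Xi](h(X_1),\dots,h(X_b))\in S\oplus H$.
\item Let $F_D$ be the Taylor polynomial of degree $D$, at the origin of $S\oplus H$, of
\begin{equation}\label{e:F}
F(\Delta,q)=\beta\big((\Id+\Delta)^{-1/2}\cdot q\big).
\end{equation}
Put $\hat T=U_M[F_D](\xi_1,\dots,\xi_M)$ and reject with probability $\psi=\min\{1,\max\{0,\hat T\}\}$.
\end{enumerate}
So we estimate the power function of $T$, and never evaluate $T$ at estimated components.

The test $\psi$ is affine-invariant. Indeed, a symmetric statistic is determined by its expectations under finitely supported laws. Therefore $\xi$ transforms exactly as $(\Delta,q)$ does, and in particular it ignores translations. An affine map of the data changes the output of Step 1 by a rotation and a translation. Finally, $F$ and each of its homogeneous parts are rotation-invariant.

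\subsection{Its power function}

\begin{thm}\label{t:main}
Let $f=\varphi$ and $0<\eps<1$. There is $c=c(K,\eps)>0$ with the following property. If $m\le cn$, then for every invariant test $T$ on $H$ there is an affine-invariant test $\psi$, based on at most $(1+\eps)n$ observations, such that
\[
\sup_{P\in\M(c)}\big|\E_P\psi-\beta_{T,n}(\theta(P))\big|\le\eps .
\]
\end{thm}

The radius of $\M(c)$ depends on neither $n$ nor $m$, and nothing is assumed about $T$ beyond invariance. The converse holds in every dimension and for every log-concave null.

\begin{thm}\label{t:conv}
Let $f$ be log-concave and $0<\eps<1$. There is $c=c(K,\eps)>0$ with the following property. Let $n\ge1/c$ be an integer. For $\theta\in H$ with $|\theta|\le c(\log n)^{-K}$, there are laws $P_\theta\in\M(|\theta|)$ with mean $0$, covariance $\Id$ and $\theta(P_\theta)=\theta$, such that every test $\psi$ based on $n$ observations is matched by a test $T$ on $H$:
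\[
\sup_\theta\big|\E_{P_\theta}\psi-\beta_{T,(1+\eps)n}(\theta)\big|\le\eps .
\]
\end{thm}

Since the $P_\theta$ are standardized, this also limits a statistician who is told $\mu$ and $\Sigma$.

To see that the dimension cannot be larger in Theorem \ref{t:main}, take $K\ge4$ and consider the unit vector of $\Pi_4$ that corresponds to Mardia's kurtosis,
\[
\pi_*(y)=\frac{(|y|^2-m-2)^2-2(m+2)}{\sqrt{8m(m+2)}}\ \ge\ -\sqrt{3/2}.
\]
In (\ref{e:limit}), the invariant test $1\{\sqrt n\ip{x}{\pi_*}>t\}$ has size $1-\Phi(t)$, and power $1-\Phi(t-1)$ at $\theta=\pi_*/\sqrt n$.

\begin{thm}\label{t:nec}
Let $m=m_n$ and $N=N_n\sim n$. Suppose that, for every real $t$, there are affine-invariant tests based on $N$ observations whose rejection probabilities tend to $1-\Phi(t)$ under $\varphi$ and to $1-\Phi(t-1)$ under $\varphi\,(1+\pi_*/\sqrt n)$. Then $m/n\to0$.
\end{thm}

\begin{rem}
Here is why $m$ appears in place of $m^2$. The variance of a $U$-statistic is bounded by the mean square fluctuation of its target under \emph{complex} Gaussian noise. Standardization is holomorphic, so it maps complex noise to a martingale, and the bias terms of the real delta method vanish. The noise only has to stay where $(\Id+\Delta)^{-1/2}$ is defined. This is a condition on its operator norm, which has order $\sqrt{m/n}$. Its Frobenius norm, of order $m/\sqrt n$, plays no role.
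\end{rem}

\section{Minimax Power and the $\mathcal Q=\mathcal{UIR}$ Decomposition}\label{s:uir}

In this section $f=\varphi$. Let $\Theta_0,\Theta_1$ be invariant subsets of the ball of radius $\rho$ in $H$, and consider
\[
H_0:\ P\in\M(\rho),\ \theta(P)\in\Theta_0\qquad\text{vs}\qquad H_1:\ P\in\M(\rho),\ \theta(P)\in\Theta_1 .
\]
Let $\mathsf R_N$ be the infimum of the sum of the two maximal error probabilities, over affine-invariant tests based on at most $N$ observations. Let $\mathsf R^G_n$ be the corresponding infimum for $\Theta_0$ against $\Theta_1$ over all tests in (\ref{e:limit}). Averaging over rotations shows that invariant tests suffice for $\mathsf R^G_n$. Theorems \ref{t:main} and \ref{t:conv} therefore give the following.

\begin{cor}\label{c:minimax}
For $0<\eps<1$ there is $c=c(K,\eps)>0$ such that, for integers $n\ge m/c$ and $\rho\le c(\log n)^{-K}$,
\[
\mathsf R_{(1+\eps)n}\le\mathsf R^G_n+2\eps\qquad\text{and}\qquad \mathsf R^G_{(1+\eps)n}\le\mathsf R_n+2\eps .
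\]
\end{cor}

\begin{rem}
Results on Gaussian signal detection, such as those in \cite{IS,APV}, thus apply to GoF with unknown mean and covariance whenever their sets are invariant. As an example, let $\Theta_0=\{0\}$ and $\Theta_1=\{\lambda\sqrt{m/n}\,v^{\otimes K}:|v|=1\}$. This is one hidden non-normal direction, as in projection pursuit. Experiment (\ref{e:limit}) is then the spherical spiked tensor model, whose sharp threshold in $\lambda$ is studied in \cite{JLM}. If $m\to\infty$ and $m=o(n/(\log n)^{2K})$, the GoF problem has exactly the same threshold.
\end{rem}

We turn to diagnosis. Let $H_{\mathcal U}$, $H_{\mathcal I}$ and $H_{\mathcal R}$ be the spans of the $\pi_{k,j,\ell}$, $3\le k\le K$, with $j=0$, $0<2j<k$ and $2j=k$ respectively. These are the invariant subspaces behind the $\mathcal Q=\mathcal{UIR}$ decomposition. For one of them, of dimension $\nu\ge1$, let $\theta_*$ be the projection of $\theta$ on it. A Dx test must keep its level when $\theta_*=0$ but the other two projections are not zero.

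\begin{cor}\label{c:dx}
Fix $\alpha\in(0,1)$. Let $m=o(n)$, $0<r_n\le\rho_n\to0$ and $r_n=o((\log n)^{-K})$. Among tests based on $n$ observations that have level $\alpha$ on $\{P\in\M(\rho_n):\theta_*(P)=0\}$, the best minimal power on $\{P\in\M(\rho_n):|\theta_*(P)|\ge r_n\}$ is
\[
\Prob\big[\chi^2_\nu(nr_n^2)>\chi^2_{\nu,1-\alpha}\big]+o(1).
\]
This value is attained by affine-invariant tests.
\end{cor}

Thus neither the unknown parameters nor much larger departures of the other two kinds cost any power. The diagnosis is a statement about the moments in $\theta_*$, as in \cite{Hen,Klar}. The same result holds for any invariant subspace, including $H$ itself.

\section{Applications to Other EC Distributions}\label{s:ec}

For other nulls, and for departures that are not small, the sample size is still linear in $n+m$. We need one condition on the null.

\medskip\noindent\emph{Assumption} A: $\Lambda^{-1}\|u\|_{2,\varphi}\le\|u\|_{2,f}\le\Lambda\|u\|_{2,\varphi}$ for all $u\in\mathcal P_{4K}$.

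\begin{thm}\label{t:ec}
Let $f$ satisfy Assumption A, and let $\rho,\eps>0$. There is $C=C(K,\Lambda,\rho,\eps)$ such that, for all $m,n\ge1$ and every invariant test $T$ on $H$, some affine-invariant test $\psi$ based on at most $C(n+m)$ observations satisfies
\[
\sup_{P\in\M(\rho)}\big|\E_P\psi-\beta_{T,n}(\theta(P))\big|\le\eps .
\]
\end{thm}

For log-concave $f$, Theorem \ref{t:conv} shows that the term $n$ cannot be improved beyond a constant. The term $m$ is needed because any $m+1$ points in general position are affinely equivalent.

\subsection{The power exponential, Laplace and logistic distributions}

Let $R=|Y|$ for $Y\sim f$, and put $S_m=(R^2-m)/\sqrt m$. Assumption A holds with $\Lambda$ independent of $m$ if all moments of $S_m$ converge, as $m\to\infty$, to those of a law with infinite support. To see this, write
\[
u(y)=\sum_{i,\ell}m^{-i/2}\,u_{i\ell}\Big(\frac{|y|^2-m}{\sqrt m}\Big)\Psi_{i\ell}(y),
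\]
where the $\Psi_{i\ell}$ are homogeneous harmonic polynomials of degree $i$, orthonormal for the uniform law on the sphere, and $i+2\deg u_{i\ell}\le4K$. Then
\[
\|u\|^2_{2,f}=\sum_{i,\ell}\E\big[(1+S_m/\sqrt m)^i\,u_{i\ell}(S_m)^2\big].
\]
This involves at most $4K+1$ different quadratic forms, each in at most $2K+1$ coefficients. They are positive definite for each $m$ and have positive definite limits. The same is true for $\varphi$, which proves the claim.

For the generator $\exp(-t^a)$ with fixed $a>0$, we have $R^2/m=V^{1/a}/\E V^{1/a}$, where $V$ is gamma with mean 1 and shape $m/(2a)$. Here $\sqrt m(V-1)$ tends to $N(0,2a)$ with all its moments, and $|v^{1/a}-1|\le C_a(|v-1|+|v-1|^{\lceil1/a\rceil})$. Hence $S_m$ tends to $N(0,2/a)$ with all its moments. The case $a=1/2$ is the Laplace distribution of \cite{DL}.

The logistic generator $e^{-t}/(1+e^{-t})^2$ multiplies the radial density for $a=1$ by a bounded factor that tends to 1 in probability. So the same limit holds, and Theorem \ref{t:ec} applies to all these nulls with constants free of $m$.

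\subsection{Distributions on a thin shell}

Some condition on the null is necessary. Fix $m$ and let $R^2=m+\omega V$, where $V$ is uniform on $[-1,1]$ and $\omega$ is small. The polynomial $\pi=\sqrt5(3V^2-1)/2$ is a unit vector of $\Pi_4$. Experiment (\ref{e:limit}) separates $f$ from $f(1+\pi/2)$ with a value of $n$ that depends on neither $m$ nor $\omega$.

Yet, as $\omega\to0$, affine-invariant tests based on $N\le m(m+1)/2$ observations become powerless. Indeed, write $Y_i=R_iU_i$ with $|U_i|=1$, and let $A$ be an independent Gaussian matrix. The matrices $U_iU_i^T$ are almost surely linearly independent. So $(A,U_1,\dots,U_N)\mapsto(AU_i)_{i\le N}$ is almost everywhere a submersion, and $(AU_i)_{i\le N}$ has a density. By continuity of dilations in $L^1$, the law of $(AY_i)_{i\le N}$ tends in total variation to that of $(\sqrt mAU_i)_{i\le N}$ under both hypotheses. An invariant test takes the same value on $(Y_i)$ and $(AY_i)$. For such nulls, the cost of an unknown scatter is at least quadratic in $m$.

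\section{Conclusions}\label{s:conc}

For the MVN, the Gaussian picture behind the smooth test describes the attainable power and diagnoses when $m=o(n)$, and not beyond. Three limitations should be noted. First, the theorems concern the best tests. They do not assert that the statistics of \cite{DL} keep their $\chi^2$ approximations in this range. Second, our tests are randomized and may be expensive to compute, and we have not tracked the dependence of the constants on $K$. Third, for other EC nulls we obtain the order of the sample size but not its exact constant, which will reflect the correlation between the components and the nuisance scores.

\begin{thebibliography}{99}\small
\bibitem{APV} P. Abdalla, G. Paouris and R. Vershynin (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.
\bibitem{BL} X. Bing and D. Latremouille (2025). High-dimensional invariant tests of multivariate normality based on radial concentration. arXiv:2504.09237.
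\bibitem{CW} A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\bibitem{DL} G. R. Ducharme and P. Lafaye de Micheaux (2019). A goodness-of-fit test for elliptical distributions with diagnostic capabilities. arXiv:1902.03622.
\bibitem{DM} E. B. Dynkin and A. Mandelbaum (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11, 739--745.
\bibitem{Hen} N. Henze (1997). Do components of smooth tests of fit have diagnostic properties? \emph{Metrika} 45, 121--130.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{JLM} A. Jagannath, P. Lopatto and L. Miolane (2020). Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.} 30, 1910--1933.
\bibitem{Jan} S. Janson (1997). \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press.
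\bibitem{Klar} B. Klar (2000). Diagnostic smooth tests of fit. \emph{Metrika} 52, 237--252.
\bibitem{Kol} V. Koltchinskii (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23, 765--843.
\bibitem{KV} W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{Adv. Neural Inf. Process. Syst.} 31.
\bibitem{Kun} D. Kunisky (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
\bibitem{MK} K. V. Mardia and J. T. Kent (1991). Rao score tests for goodness of fit and independence. \emph{Biometrika} 78, 355--363.
\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
\bibitem{Ney} J. Neyman (1937). ``Smooth test'' for goodness of fit. \emph{Skand. Aktuarietidskr.} 20, 149--199.
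\bibitem{Nus} M. Nussbaum (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.
\bibitem{Por} S. Portnoy (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\bibitem{SV} N. Srivastava and R. Vershynin (2013). Covariance estimation for distributions with $2+\eps$ moments. \emph{Ann. Probab.} 41, 3081--3111.
\bibitem{Ste} L. A. Stefanski (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
\bibitem{Tor} E. Torgersen (1991). \emph{Comparison of Statistical Experiments}. Cambridge Univ. Press.
\bibitem{vdV} A. W. van der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge Univ. Press.
\bibitem{ZF} H. Zhang and L. Feng (2026). High-dimensional tests for elliptical models via radial--directional dependence. arXiv:2605.03592.
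\end{thebibliography}

\appendix
\section{Proofs and Auxiliary Results}

\subsection{Notation and auxiliary results}

Constants $C_K$ depend only on $K$. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. We use Gaussian hypercontractivity \cite[Chap.~5]{Jan}: a polynomial $R$ of degree $d$ in Gaussian variables satisfies $\|R\|_q\le(q-1)^{d/2}\|R\|_2$ for $q\ge2$. By Minkowski's inequality, this extends to values in a Hilbert space.

Let $g(z)=\sum_d\ip{g_d}{z^{\otimes d}}$ be an entire function on a complexified Euclidean space, with symmetric coefficients $g_d$ and values in a Hilbert space. The pairing is bilinear. A \emph{complex Gaussian of variance $t$} is $Z=\sqrt{t/2}\,(G+iG')$, where $G,G'$ are independent standard normal vectors. Put
\[
[g]_t^2=\E|g(Z)|^2=\sum_dd!\,t^d|g_d|^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{e:point}
|g(x)|^2\le e^{|x|^2/t}\,[g]_t^2 .
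\end{equation}

For symmetric tensors $a=(a_d)$, let $\mathsf C(a)=\sum_d\ip{a_d}{\mathrm{He}_d(G)}$, where $\mathrm{He}_d$ is the Hermite tensor with $\E\,\mathrm{He}_d(G+z)=z^{\otimes d}$. Then $\E\,\mathsf C(a)^2=\sum_d d!|a_d|^2$. If $T$ is bounded or a polynomial, and $g=\beta_{T,n}(\theta+\cdot)$, the Hermite expansion of $T$ reads
\begin{equation}\label{e:chaos}
T(\theta+G/\sqrt n)=\mathsf C\big((n^{-d/2}g_d)_d\big).
\end{equation}
In particular, $[g]_{1/n}\le1$ when $T$ is a test.

For vectors $\zeta_1,\dots,\zeta_M$ and $I\subset\{1,\dots,M\}$, write $\zeta_I=\bigotimes_{i\in I}\zeta_i$. If $F$ is a polynomial and $g=F(x+\cdot)$, then
\begin{equation}\label{e:hoef}
U_M[F](\xi_1,\dots,\xi_M)=\sum_d\binom Md^{-1}\sum_{|I|=d}\ip{g_d}{(\xi-x)_I}.
\end{equation}
For i.i.d.\ $\xi_i$ with mean $x$, the terms are orthogonal. So, if $\deg F\le D<M$,
\begin{equation}\label{e:ubound}
\|U_M[F](\xi_1,\dots,\xi_M)\|_2\le[F(x+\cdot)]_\tau\qquad\text{whenever }\tau\ge\frac{\|\Cov\xi\|}{M-D}.
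\end{equation}

The first lemma is a form of the invariance principle of \cite{MOO}. Put
\[
\mathsf J(a)=\sum_dd!\,M^{-d/2}\sum_{|I|=d}\ip{a_d}{\zeta_I}.
\]

\begin{lem}\label{l:inv}
Let $\zeta_1,\dots,\zeta_M$ be independent centred vectors, in a space of any dimension, with $\|\ip u{\zeta_i}\|_4\le B|u|$ for all $u$.

(i) For any tensors $a_I$, $\ \|\sum_I\ip{a_I}{\zeta_I}\|_4^2\le\sum_I(2B)^{2|I|}|a_I|^2$.

(ii) Given $d_0$ and $\delta>0$, there are $\kappa>0$ and $M_0$, depending only on $B,d_0,\delta$, with the following property. If $M\ge M_0$, $\|\Cov\zeta_i-\Id\|\le\kappa$ for all $i$, and $a=(a_d)_{d\le d_0}$ satisfies $\sum_d d!|a_d|^2\le1$, then
\[
|\E\,\ell(\mathsf J(a))-\E\,\ell(\mathsf C(a))|\le\delta\quad\text{for every 1-Lipschitz }\ell .
\]
\end{lem}

\begin{proof}
(i) If $V$ is centred with $\|V\|_4=w$, then
\[
\E(s+V)^4\le s^4+6s^2w^2+4|s|w^3+w^4\le(s^2+4w^2)^2 .
\]
Write the sum as $s+\ip u{\zeta_M}$, where $s$ and $u$ depend on the other vectors. Its squared $L^4$ norm is at most $\|s^2+4B^2|u|^2\|_2\le\|s\|_4^2+4B^2\sum_j\|u_j\|_4^2$. Conclude by induction on $M$.

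(ii) The implied constants depend only on $B$ and $d_0$. Replacing each $\zeta_i$ by $(\Cov\zeta_i)^{-1/2}\zeta_i$ changes $\mathsf J(a)$ by $O(\kappa)$ in $L^2$. Now replace these vectors, one at a time, by standard normal vectors. The coefficients of the terms containing a given index have squared sum at most $d_0/M$. By (i), these terms have $L^4$ norm $O(M^{-1/2})$. The first two moments of the exchanged vectors agree. So, for smooth $\ell$, each exchange changes the expectation by $O(\sup|\ell'''|\,M^{-3/2})$. Smoothing a Lipschitz $\ell$ at scale $M^{-1/6}$ gives a total error $O(M^{-1/6})$.

When the $\zeta_i$ are standard normal, take $G=M^{-1/2}\sum_i\zeta_i$. Then $\mathsf J(a)$ is the orthogonal projection of $\mathsf C(a)$ on the multi-affine functions. The squared distance is $\sum_dd!|a_d|^2\{1-d!\binom MdM^{-d}\}\le d_0^2/M$.
\end{proof}

The next lemma covers Steps 1 and 2 of the construction.

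\begin{lem}\label{l:block}
Let $f=\varphi$ and $P\in\M(\rho)$.

(i) Given $\eta,\delta>0$, there is $C=C(\rho,\eta,\delta)$ such that, with $N_0=\lceil Cm\rceil$, with probability at least $1-\delta$ the matrix $\hat\Sigma_0$ is invertible and $\|\hat\Sigma_0^{-1/2}\Sigma\hat\Sigma_0^{-1/2}-\Id\|\le\eta$.

(ii) Suppose that $P$ has covariance $\Id+\Delta$ with $\|\Delta\|\le1/2$. Let $\xi$ be computed from $b\ge K$ observations of $P$, and put $\zeta=\sqrt b\,(\xi-\E\xi)$. Then $\|\ip u\zeta\|_4\le B|u|$ with $B=B(K,\rho)$. If $\rho\le1$, then also
\[
\|\Cov\zeta-\Id\|\le C_K(\rho+\|\Delta\|+1/b).
\]
\end{lem}

\begin{proof}
(i) We use the following case of \cite[Thm.~1.1]{SV}. Let $\E YY^T=\Id$, and suppose that $\Prob(|QY|^2>t)\le C_1t^{-2}$ for all orthogonal projections $Q$ and all $t>C_1\operatorname{rank}Q$. Then $\E\|N_0^{-1}\sum_iY_iY_i^T-\Id\|\le\gamma$ as soon as $N_0\ge C(C_1,\gamma)m$.

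If $Q$ has rank $r$, then (\ref{e:class}) and hypercontractivity bound $\E(|QY|^2-r)^4$ by a constant times $(1+\rho)r^2$. Markov's inequality gives the hypothesis. Since also $\E|\bar Y|^2=m/N_0$, the sample covariance of the $Y_i$ is as close to $\Id$ as required. Its eigenvalues are the reciprocals of those of $\hat\Sigma_0^{-1/2}\Sigma\hat\Sigma_0^{-1/2}$.

(ii) By equivariance, $\zeta$ is the image under $(\Id+\Delta)^{1/2}$ of the same statistic computed from the $Y_i$. This operator on $S\oplus H$ is within $C_K\|\Delta\|$ of the identity. So we may take $X=Y$, and then $x=\E h(Y)=(0,0,\theta)$.

For $u\in\mathcal P_K$ with $\|u\|_{2,\varphi}=1$, (\ref{e:class}) and hypercontractivity give
\[
|\E u(Y)^2-1|\le3^K\rho,\qquad \E u(Y)^4\le7^{2K}(1+\rho).
\]
So Lemma \ref{l:inv}(i) applies to the vectors $h(Y_i)-x$. When $\rho\le1$, their covariance is within $C_K\rho$ of $\Id$.

By (\ref{e:quasi}), each tensor in $\Xi(x)$ is a linear combination, with coefficients free of $m$, of symmetrized products $x_{k_1}\otimes\cdots\otimes x_{k_j}$ with $\sum k_i\le K$. Symmetrization is a contraction, and tensoring with a fixed tensor multiplies norms by its norm. Hence the $d$th Taylor coefficient $\Xi_d(x)$, viewed as a linear map on the $d$th tensor power, has operator norm at most $C_K(1+\rho)^K$. Likewise $\|\Xi_1(x)-\Xi_1(0)\|\le C_K\rho$ for $\rho\le1$. Here $\Xi_1(0)z=(\sqrt2z_2,z_3,\dots,z_K)$, so $\Xi_1(0)\Xi_1(0)^T=\Id$.

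Apply (\ref{e:hoef}) to $\ip u\Xi$. By Lemma \ref{l:inv}(i), the term of order $d$ in $\ip u\zeta$ has $L^4$ norm at most $C(K,\rho)\,b^{(1-d)/2}|u|$. Terms of different orders are orthogonal, and both claims follow.
\end{proof}

\subsection{The effect of standardization}

\begin{lem}\label{l:comp}
Let $0<\eps,\delta<1$. There are $\eta\in(0,1/8]$ and $C,c>0$, depending only on $K,\eps,\delta$, with the following property. Let $\beta=\beta_{T,n}$ for a test $T$, let $\rho>0$ and $D=\lceil C(1+\rho^2n)\rceil$, and let $F_D$ be the Taylor polynomial of (\ref{e:F}). Suppose that $|\theta|\le\rho$, $\|\Delta\|\le\eta$, $q=(\Id+\Delta)^{1/2}\cdot\theta$ and
\[
\tau\le\min\Big\{\frac1{(1+\eps)n},\ \frac c{m+\rho^2n}\Big\}.
\]
If $(W,Z)$ is a complex Gaussian of variance $\tau$ on $S\oplus H$, then
\[
\|F_D(\Delta+W,q+Z)-\beta(\theta+Z)\|_2\le\delta .
\]
\end{lem}

\begin{proof}
Put $g=\beta(\theta+\cdot)$ and $r=(1+\eps)^{1/8}$. Then $[g]_{1/n}\le1$ and $r^8\tau\le1/n$. We choose $\eta$ first, then $C$, then $c$.

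Let $V$ be a complex symmetric matrix with $\|V\|\le4\eta$. The binomial series shows that $(\Id+V)^{\pm1/2}$ act on $H$ as operators within $\kappa=C_K\eta$ of the identity. It also shows that the derivative of $V\mapsto(\Id+V)^{-1/2}\cdot q$ has operator norm at most $C_K\rho$. Take $\eta$ so small that $1+\kappa\le r$. Put $\lambda=C_K^2\rho^2\tau$. Since $n\lambda\le C_K^2c$, for small $c$ we have
\begin{equation}\label{e:room}
r^4\tau+\lambda\le r^{-2}/n .
\end{equation}

\emph{A comparison inequality.} Realize $W$ as $W_1$, for a complex Brownian motion $(W_t)$ independent of $Z$. Let $\Omega=\{\sup_{t\le1}\|W_t\|<\eta\}$. Until $\|W_t\|$ reaches $\eta$, put
\[
A_t=(\Id+\Delta+W_t)^{-1/2},\qquad x_t=A_t\cdot q-\theta ,
\]
so that $x_0=0$. We claim that every entire $\Gamma$ with values in a Hilbert space satisfies
\begin{equation}\label{e:compare}
\E\big[|\Gamma(x_1)|^21_\Omega\big]\le[\Gamma]^2_\lambda .
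\end{equation}
By Fatou's lemma, it suffices to treat polynomials. Let $v(t,x)=[\Gamma(x+\cdot)]^2_{\lambda(1-t)}$. Since $\Gamma$ is holomorphic, the matrix $(\partial_j\bar\partial_kv)$ is a Gram matrix, and so is positive semidefinite. The heat equation gives $\partial_tv=-\lambda\sum_j\partial_j\bar\partial_jv$.

The process $x_t$ is a holomorphic function of $W_t$. It therefore has no drift, its brackets $\langle x^j,x^k\rangle$ vanish, and $d\langle x^j,\bar x^k\rangle_t=\tau(J_tJ_t^*)_{jk}\,dt$, where $J_t$ is the Jacobian. By It\^o's formula, $v(t,x_t)$ has drift
\[
\sum_{j,k}(\tau J_tJ_t^*-\lambda\Id)_{jk}\,\partial_j\bar\partial_kv\ \le\ 0,
\]
because $\tau\|J_t\|^2\le\lambda$. The stopped process is a nonnegative supermartingale, which proves (\ref{e:compare}).

\emph{Three errors on $\Omega$.} On $\Omega$ we have $F(\Delta+W,q+Z)=g(x_1+A_1\cdot Z)$. We pass from $g(Z)$ to $R=F_D(\Delta+W,q+Z)$ in three steps.

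First, apply (\ref{e:compare}) to $\Gamma(x)=g(x+Z)-g(Z)$, regarded as an element of $L^2$. Holomorphic functions have the mean value property, so $[\Gamma]^2_\lambda=[g]^2_{\tau+\lambda}-[g]^2_\tau$. By (\ref{e:room}),
\begin{equation}\label{e:one}
\E\big[|g(x_1+Z)-g(Z)|^21_\Omega\big]\le\sup_d\big\{(n\tau+n\lambda)^d-(n\tau)^d\big\}\le n\lambda\sup_dd\,r^{-2(d-1)} .
\end{equation}

Second, put $w(x)=[g(x+\cdot)]^2_{r^4\tau}$. This is $|\Gamma(x)|^2$ for $\Gamma(x)=g(x+r^2Z)\in L^2$, and $[\Gamma]_t=[g]_{r^4\tau+t}$. So (\ref{e:compare}) and (\ref{e:room}) give $\E[w(x_1)1_\Omega]\le1$. The $d$th tensor power of the action of $A_1$ is within $(1+\kappa)^d-1\le d\kappa r^d$ of the identity. Expanding $g$ around $x_1$ and integrating over $Z$ first, we obtain
\begin{equation}\label{e:two}
\E\big[|g(x_1+A_1\cdot Z)-g(x_1+Z)|^21_\Omega\big]\le\kappa^2\sup_dd^2r^{-2d}.
\end{equation}

Third, fix a Brownian path in $\Omega$ and a complex number $z$ with $|z|\le r$. Then
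\[
F\big(z(\Delta+W),\,z(q+Z)\big)=g(x+\mathcal AZ),
\]
where $\mathcal A$ is $z$ times the action of $(\Id+z(\Delta+W))^{-1/2}$, and $x=\mathcal Aq-\theta$. We have $\|\mathcal A\|\le r^2$ and $|x|\le(r^3+1)\rho\le3\rho$. The mean square over $Z$ is thus at most $w(x)$. By (\ref{e:point}) with $t=1/n-r^4\tau$,
\[
w(x)\le e^{2\gamma\rho^2n},\qquad\text{where }\gamma=\frac9{2(1-r^{-4})}.
\]
The Taylor coefficients in $z$ are the homogeneous parts of $F$, evaluated at $(\Delta+W,q+Z)$. Cauchy's formula on $|z|=r$ and Minkowski's inequality yield
\begin{equation}\label{e:three}
\big\|\{R-g(x_1+A_1\cdot Z)\}1_\Omega\big\|_2\le e^{\gamma\rho^2n}\,\frac{r^{-D}}{r-1}.
\end{equation}

Choose $\eta$ in (\ref{e:two}), $C$ in (\ref{e:three}) and $c$ in (\ref{e:one}) so that each error has $L^2$ norm at most $\delta/8$. Then $\|(R-g(Z))1_\Omega\|_2\le3\delta/8$, and hence $\|R1_\Omega\|_2\le2$.

\emph{The complement of $\Omega$.} The standard bound on the norm of a Gaussian matrix, together with L\'evy's inequality, gives $\Prob(\Omega^c)\le4e^{-c_0\eta^2/\tau}$ when $m\tau\le c_0\eta^2$. Here $c_0>0$ is absolute. We have $D\le(C+1)c/\tau$, $m\tau\le c$ and $\tau\le c$. So, for small $c$,
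\[
3^{D/2}\,\Prob(\Omega^c)^{1/4}\le\delta/8 .
\]
Since $R$ is a polynomial of degree at most $D$ in Gaussian variables, H\"older's inequality and hypercontractivity give $\|R1_{\Omega^c}\|_2\le(\delta/8)\|R\|_2$. It follows that $\|R\|_2\le3$ and $\|R1_{\Omega^c}\|_2\le3\delta/8$. Finally, $\|g(Z)1_{\Omega^c}\|_2\le\delta/8$ by independence. Adding the bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\emph{Choice of the parameters.} Put $\delta=\eps/6$, and take $d_0$ with $(1+\eps/4)^{-d_0}\le\delta^2$. Let $\kappa\le\eps/8$ and $M_0$ be given by Lemma \ref{l:inv}(ii) for $B=B(K,1)$. Apply Lemma \ref{l:comp} with $\eps/4$ and $\delta$. Choose $\eta$ no larger than the value given there, and choose $b$, so that the last bound of Lemma \ref{l:block}(ii) is at most $\kappa$ when $\rho$ and $\|\Delta\|$ are at most $\eta$. Take $N_0$ from Lemma \ref{l:block}(i) for the class $\M(1)$. Let $M=\lceil(1+\eps/2)n/b\rceil$ and $N=Mb$.

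Let $\rho=c$, where $c$ is the constant of the theorem, and let $D$ be as in Lemma \ref{l:comp}. The condition $m\le cn$ forces $n\ge1/c$. Hence, for small $c\le\eta$, we have $N_0+N\le(1+\eps)n$, $M\ge M_0$ and $b(D+d_0)\le\eps n/16$. It follows that
\[
\tau=\frac{1+\kappa}{b(M-D-d_0)}\le\frac1{(1+\eps/4)n}.
\]
The other condition on $\tau$ in Lemma \ref{l:comp} also holds for small $c$, since $\tau(m+\rho^2n)\le c+c^2$.

\emph{Computation of the power.} Condition on the first $N_0$ observations. Outside an event of probability $\delta$, the transformed observations are i.i.d.\ with covariance $\Id+\Delta$ and $\|\Delta\|\le\eta$. Their vector of components $\theta$ is a rotation of $\theta(P)$, so $\beta(\theta)=\beta(\theta(P))$. The $\xi_i$ have mean $(\Delta,q)$ with $q=(\Id+\Delta)^{1/2}\cdot\theta$.

Let $g=\beta(\theta+\cdot)$, let $\zeta_i$ be the $H$-part of $\sqrt b(\xi_i-\E\xi_i)$, and put
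\[
\hat T_0=\sum_{d\le d_0}\binom Md^{-1}b^{-d/2}\sum_{|I|=d}\ip{g_d}{\zeta_I}.
\]
By (\ref{e:hoef}), (\ref{e:ubound}) and Lemma \ref{l:comp},
\[
\|\hat T-\hat T_0\|_2\le\delta+\Big(\sum_{d>d_0}d!\,\tau^d|g_d|^2\Big)^{1/2}\le2\delta .
\]
Let $a=(N^{-d/2}g_d)_{d\le d_0}$. The terms of $\hat T_0$ and $\mathsf J(a)$ differ by the factors $M^d/\{d!\binom Md\}=1+O(d_0^2/M)$. So $\|\hat T_0-\mathsf J(a)\|_2\le\delta$ for small $c$.

The test $T'(x)=\E\,T(x+\sqrt{1/n-1/N}\,G)$ satisfies $\beta_{T',N}=\beta$. By (\ref{e:chaos}), $T'(\theta+G/\sqrt N)$ is within $\delta$ of $\mathsf C(a)$ in $L^2$. It has values in $[0,1]$ and mean $\beta(\theta)$. Apply Lemma \ref{l:inv}(ii) with $\ell(s)=\min\{1,\max\{0,s\}\}$. The conditional mean of $\psi=\ell(\hat T)$ is then within $5\delta$ of $\beta(\theta)$. The exceptional event adds at most $\delta$. \qed

\subsection{Proof of Theorem \ref{t:conv}}

For log-concave $f$, there is an absolute constant $C_0$ such that \cite[Thm.~7]{CW}
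\begin{equation}\label{e:cw}
\|u\|_{s,f}\le(C_0s)^k\|u\|_{1,f},\qquad u\in\mathcal P_k,\ s\ge1 .
\end{equation}
Let $\pi(y)\in H$ be defined by $\ip u{\pi(y)}=u(y)$ for $u\in H$.

\emph{The laws $P_\theta$.} Put $u=\ip\theta\pi$ and $e_0=\max\{-u-1/2,0\}$. With $s=6\log n$, we have $e_0^2\le|2u|^s$. So (\ref{e:cw}) gives $\|e_0\|_{2,f}\le n^{-3}$ when $c$ is small. Again by (\ref{e:cw}), the functional $v\mapsto\int e_0vf$ has norm at most $C_Kn^{-3}$ on $\mathcal P_{4K}\subset L^1(f)$. By the Hahn--Banach theorem, it is represented by a function $e_1$ with $\sup|e_1|\le C_Kn^{-3}$.

Let $e=e_0-e_1$ and $p=1+u+e$. Then $p\ge1/4$, and $e$ is orthogonal to $\mathcal P_{4K}$. The law $P_\theta$ with density $pf$ therefore has the stated moments. Under $P_\theta$, the variables
\[
\zeta_i=\pi(Y_i)/p(Y_i),\qquad \omega_i=e(Y_i)/p(Y_i)
\]
are centred, and $\|\omega_i\|_2\le n^{-2}$. For a unit vector $v\in H$, (\ref{e:cw}) gives
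\[
\E\ip v{\zeta_i}^4\le64\|v\|_{4,f}^4\le C_K,\qquad
\big|\E\ip v{\zeta_i}^2-1\big|\le4\|v\|_{4,f}^2\|p-1\|_{2,f}\le C_K(|\theta|+n^{-2}).
\]

Put $\delta=\eps/9$ and $\lambda=(1+\eps/2)/(1+\eps)$, and choose $d_0$ with $\sum_{d>d_0}\lambda^d\le\delta^2$. For small $c$, Lemma \ref{l:inv}(ii) applies to the $\zeta_i$ with $M=n$ and some $\kappa\le\eps/2$.

\emph{The test $T$.} Given $\psi$, define the polynomial
\[
\beta(x)=\int\psi(y_1,\dots,y_n)\prod_i\{1+\ip x{\pi(y_i)}\}f(y_i)\,dy_i .
\]
Let $N=(1+\eps)n$. Let $\tilde T$ be the polynomial with $\E\,\tilde T(x+G/\sqrt N)=\beta(x)$ for all $x$, and put $T=\min\{1,\max\{0,\tilde T\}\}$. None of these depends on $\theta$. We show that $\tilde T$ nearly has values in $[0,1]$ under each $\theta$.

Fix $\theta$ and let $g=\beta(\theta+\cdot)$. Then $g(z)=\E[\psi\prod_i(1-\omega_i+\ip z{\zeta_i})]$. Define symmetric tensors $\tilde g_d$ by
\[
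\ip{\tilde g_d}v=\E\Big[\psi\sum_{|I|=d}\ip v{\zeta_I}\Big]\qquad\text{for symmetric }v .
\]
By orthogonality, $|\tilde g_d|^2\le\binom nd(1+\kappa)^d$.

The difference $\ip{g_d-\tilde g_d}v$ is the mean of $\psi$ times the sum of the terms $\ip v{\zeta_I}\prod_{i\in J}(-\omega_i)$, over disjoint $I,J$ with $|I|=d$ and $|J|=j\ge1$. Terms with different unions $I\cup J$ are orthogonal. Using the triangle inequality for each fixed union, we get
\[
|g_d-\tilde g_d|^2\le(1+\kappa)^d\sum_{j\ge1}\binom n{d+j}\binom{d+j}j^2n^{-4j}\le2n^{-2}\binom nd(1+\kappa)^d .
\]
The case $d=0$ gives $|\beta(\theta)-\E_{P_\theta}\psi|\le2/n\le\delta$. For $a_d=N^{-d/2}g_d$ and $\tilde a_d=N^{-d/2}\tilde g_d$, we obtain
\begin{equation}\label{e:ad}
d!|\tilde a_d|^2\le\lambda^d,\qquad d!|a_d-\tilde a_d|^2\le2n^{-2}\lambda^d .
\end{equation}

By (\ref{e:chaos}), $\tilde T(\theta+G/\sqrt N)=\mathsf C(a)$. Expand $1\{\mathsf C(a)<0\}=\mathsf C(w)$, so that $\sum_d d!|w_d|^2\le1$. Put $w'=((n/N)^{d/2}w_d)_{d\le d_0}$. Writing $s_-=\max\{-s,0\}$ and using (\ref{e:ad}), we have for large $n$
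\[
\E\,\mathsf C(a)_-=-\sum_dd!\ip{a_d}{w_d}\le2\delta-\sum_{d\le d_0}d!\ip{\tilde a_d}{w_d}
=2\delta-\E[\psi\,\mathsf J(w')]\le2\delta+\E\,\mathsf J(w')_- .
\]
By Mehler's formula, multiplying each $w_d$ by $(n/N)^{d/2}$ amounts to taking a conditional expectation of $\mathsf C(w)\ge0$. So $\mathsf C(w')$ is within $\delta$ in $L^2$ of a nonnegative variable. Lemma \ref{l:inv}(ii) now gives $\E\,\mathsf J(w')_-\le2\delta$, and hence $\E\,\mathsf C(a)_-\le4\delta$.

The same argument for $1-\psi$ gives $\E(1-\mathsf C(a))_-\le4\delta$. Therefore $|\beta_{T,N}(\theta)-\beta(\theta)|\le8\delta$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{t:nec}}

All expectations are under $\varphi$. Let $L=\prod_{i\le N}(1+\pi_*(Y_i)/\sqrt n)$ and $Q=N^{-1/2}\sum_{i\le N}\pi_*(Y_i)$. The moments of $\pi_*$ are bounded uniformly in $m$. Hence $Q$ tends in law to $N(0,1)$, $\log L=Q-1/2+o_p(1)$, and $\E L^2$ is bounded.

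Fix $t$ and put $k=e^{t-1/2}$. The given tests $\psi$ have the same limiting size and power as $1\{L>k\}$. Thus
\[
\E\big[(1\{L>k\}-\psi)(L-k)\big]\to0 .
\]
The integrand is nonnegative and the limit law of $L$ is continuous, so $\psi-1\{Q>t\}\to0$ in $L^2$. This holds for all $t$, and $\E Q^4$ is bounded. Approximation by step functions shows that the $L^2$ distance from $Q$ to the bounded affine-invariant statistics tends to 0. We now bound this distance from below.

Let $A=\sum_i(\nabla_iQ)Y_i^T$, where $\nabla_i$ is the gradient in $Y_i$. Consider the vector field $v=(AY_1,\dots,AY_N)$ and its Gaussian divergence
\[
V=\sum_i(\ip{Y_i}{v_i}-\operatorname{div}_iv_i).
\]
A bounded invariant statistic $\psi$ is annihilated, as a distribution, by each operator $\sum_iy_{ib}\,\partial/\partial y_{ia}$. The field $v$ is a combination of these operators with the polynomial coefficients $A_{ab}$. Integration by parts gives $\E\psi V=0$. It also gives
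\[
\E QV=\E|A|^2=\E|Y_1|^2|\nabla\pi_*(Y_1)|^2=4m+24,
\]
where $|A|$ is the Frobenius norm and we used $\E[\nabla\pi_*(Y_1)Y_1^T]=0$.

Since $v$ is a polynomial of degree 5, we have $\E V^2\le\E|v|^2+\E|\nabla v|^2\le6\E|v|^2$. Moreover, $|v|\le|A|\,\|(Y_1,\dots,Y_N)\|$. The Cauchy--Schwarz inequality, hypercontractivity and the standard bound for Gaussian matrices give $\E V^2\le C_1(m+N)\E|A|^2$, with $C_1$ absolute. Consequently,
\[
\|Q-\psi\|_2^2\ge\frac{(\E QV)^2}{\E V^2}\ge\frac{4m}{C_1(m+N)} .
\]
This forces $m/N\to0$. \qed

\subsection{Proof of Corollary \ref{c:dx}}

Let $p_\nu(\lambda)=\Prob[\chi^2_\nu(\lambda)>\chi^2_{\nu,1-\alpha}]$. In (\ref{e:limit}), the $\chi^2$ test on the chosen subspace is invariant and has power $p_\nu(n|\theta_*|^2)$. It is also the Neyman--Pearson test of $\theta=0$ against the uniform mixture on any centred sphere of this subspace.

Apply Theorem \ref{t:main} to this test, with $n/(1+\eps)$ in place of $n$. Multiplying the result by $\alpha/(\alpha+\eps)$ gives level $\alpha$ and minimal power at least $p_\nu(nr_n^2/(1+\eps))-O(\eps)$.

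Conversely, apply Theorem \ref{t:conv} to any test of level $\alpha$, at $\theta=0$ and on the sphere of radius $r_n$. After the same multiplication, the Neyman--Pearson lemma bounds its minimal power by $p_\nu((1+\eps)nr_n^2)+O(\eps)$.

It remains to note that $p_\nu((1+\eps)\lambda)-p_\nu(\lambda)\to0$ as $\eps\to0$, uniformly in $\lambda$ and $\nu$. For fixed $\nu$ this follows from continuity on $[0,\infty]$. As $\nu\to\infty$, $p_\nu(t\sqrt{2\nu})$ tends to $\Phi(t-\Phi^{-1}(1-\alpha))$ uniformly in $t\ge0$. Letting $\eps$ tend to 0 slowly completes the proof. \qed

\subsection{Proof of Theorem \ref{t:ec}}

Suppose first that $f=\varphi$, and assume $\eps<1$. Put $\delta=\eps/3$ and $b=K$. Take $\eta$ and $D$ from Lemma \ref{l:comp}, applied with $1/2$ and $\delta$, and take $N_0$ from Lemma \ref{l:block}(i). Let $M=D+\lceil C'(n+m)\rceil$ and $\tau=B(K,\rho)^2/(M-D)$. For large $C'$, this $\tau$ satisfies the conditions of Lemma \ref{l:comp}, and $n\tau\le\delta^2$.

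Condition on the first $N_0$ observations and use the notation of the proof of Theorem \ref{t:main}. Outside an event of probability $\delta$, (\ref{e:ubound}) and Lemma \ref{l:comp} give
\[
\|\hat T-\beta(\theta)\|_2\le\delta+[g-g(0)]_\tau\le\delta+\sqrt{n\tau}\le2\delta .
\]
This proves the theorem for the MVN.

For general $f$, mark the objects associated with $\varphi$ by a superscript. By Assumption A and (\ref{e:class}), every $P\in\M(\rho)$ satisfies $|\E u(Y)|\le\Lambda(1+\rho)\|u\|_{2,\varphi}$ on $\mathcal P_{4K}$. Hence $\M(\rho)\subset\M^\varphi(\Lambda(1+\rho))$.

Expanding each $u\in H$ in Hermite polynomials shows that $\theta(P)=a+L\theta^\varphi(P)$, where $a$ and $L$ do not depend on $P$. The vector $a$ is fixed by rotations, the linear map $L:H^\varphi\to H$ commutes with them, and $\|L\|\le\Lambda$. Define an invariant test on $H^\varphi$ by
\[
T'(x)=\E\,T\big(a+Lx+n^{-1/2}(\Id-LL^T/\Lambda^2)^{1/2}G\big).
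\]
Then $\beta_{T',\Lambda^2n}(\theta^\varphi(P))=\beta_{T,n}(\theta(P))$. Apply the first part to $T'$. \qed

\end{document}
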